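# A Statistical–Computational Gap in the Identification of Operator Fractional Brownian Motion by Non-Linear Wavelet Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frecon, Didier, Pustelnik and Abry identify operator fractional Brownian motion (OfBm) by minimizing a non-convex wavelet criterion with Branch & Bound. We show that, in growing dimension $P$ and in the worst case over the parameters, no polynomial-time method matches this global minimization unless NP = RP. We construct a class of OfBm whose Hurst eigenvalues are real, distinct and clustered near $1/2$. On this class, the regression over three or more fixed octaves estimates the absolute correlation and the Hurst gap of the two dominant sources from a fixed polynomial number of samples. Unless NP = RP, no polynomial-time algorithm does so from any polynomial number of samples. Under the randomized exponential time hypothesis, time $2^{o(P)}$ is excluded too. The data follow the model exactly, and the algorithm may use the whole sample. The class is a union of explicit families. For each family, the sample size at which efficient estimation becomes possible is located within a factor $P^3$, again assuming NP ≠ RP. A polynomial gap is also obtained for the entire Hurst matrix.

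## 1 Introduction

**Multivariate self-similarity.** OfBm is the Gaussian model for multivariate signals with stationary increments and a matrix scaling exponent [7, 8]. In applications, it is usually taken to be an unknown linear mixture of $P$ correlated fractional Brownian motions. Its Hurst eigenvalues can be estimated cheaply from the eigenvalues of the wavelet spectrum at coarse scales [1, 2, 3, 11]. The guarantees for those estimators concern a fixed number of sources with fixed exponents.

To estimate all parameters, Frecon, Didier, Pustelnik and Abry [9] fit the entire wavelet spectrum. Under identifiability and regularity conditions, they prove consistency and asymptotic normality in every dimension. For $P=2$ they compute the fit by Branch & Bound, which they regard as essential, and they observe that it runs faster on longer samples. This raises two questions. Can a cheap algorithm do as well as the global search? Can additional data replace computation?

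**Computational lower bounds.** Many spectral questions about families of matrices are NP-hard (cf., e.g., [13]). Such results do not settle an estimation problem. Hard inputs may never arise as data, and a different estimator may avoid the optimization. Statistical lower bounds from worst-case assumptions are known for sparse regression with a specially chosen design [16], and for estimators that see only sufficient statistics [12].

The closest result is that of Blanc, Koch, Strassle and Tan [4], which follows the cryptographic tradeoffs of [6]. They design Boolean concept classes in which a few examples reveal a formula, and many examples reveal its solution. We borrow this scheme. Here it must be realized inside a given Gaussian model, and the positive half must hold for a given estimator, which searches the whole model and knows nothing about the construction. We know of no earlier computational lower bound for OfBm.

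**Goals, contributions and outline.** Sections 2 and 3 recall the model and the regression. Section 4 encodes a Boolean formula in a Hurst matrix whose eigenvalues lie within $O(\varepsilon)$ of $1/2$, where $\varepsilon$ is a negative power of $P$. The formula affects the law of the process at order $\varepsilon^2$. Its solution affects the law only at order $\varepsilon^n$, where $n\ge3$ is arbitrary. The solution is nevertheless forced by the requirement that the Hurst eigenvalues be real.

Section 5 gives the resulting regimes for the sample size $N$. Up to fixed powers of $P$, estimation is impossible below $\varepsilon^{-4}$, possible but NP-hard under randomized reductions between $\varepsilon^{-4}$ and $\varepsilon^{-2n}$, and easy above $\varepsilon^{-2n}$. The proofs are in the appendices.

## 2 Operator fractional Brownian motion

### 2.1 Definitions

We write $^*$ for transposition, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. For matrices, $O(\cdot)$ refers to the operator norm.

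Let $H$ be a real $P\times P$ matrix whose eigenvalues have real parts in $(0,1)$, and let $\Gamma$ be real and positive definite. The time-reversible OfBm with parameter $\Theta=(H,\Gamma)$ is the centered Gaussian process with covariance (cf. [7])
$$
\mathbb E\,Y(s)Y(t)^*=\frac1{2\pi}\int_{\mathbb R}(e^{is\xi}-1)(e^{-it\xi}-1)\,|\xi|^{-H}\Gamma|\xi|^{-H^*}\frac{d\xi}{|\xi|}. \tag{1}
$$
The *sample* is $Y(1),\dots,Y(N)$.

The model $\mathcal Q$ consists of the parameters with
$$H=W\operatorname{diag}(h_1,\dots,h_P)W^{-1},\qquad W\text{ real},\quad 0<h_1\le\dots\le h_P<1.$$
The *sources* are the components of $X=W^{-1}Y$. When the two largest eigenvalues are simple, we set
$$
\rho(\Theta)=|\operatorname{corr}(X_{P-1}(1),X_P(1))|,\qquad d(\Theta)=h_P-h_{P-1}.
$$
For $P=2$ these are the quantities $|\rho_{\rm x}|$ and $h_2-h_1$ of [9]. They are invariant under invertible linear transformations of $Y$.

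### 2.2 Parametrization

For a matrix $B$, let $L_B(Z)=BZ+ZB^*$, so that $e^{uL_B}Z=e^{uB}Ze^{uB^*}$. If $H=\frac12I+\varepsilon B$, then
$$
|\xi|^{-1}\,|\xi|^{-H}\Gamma|\xi|^{-H^*}=\xi^{-2}\,e^{-\varepsilon\log|\xi|\,L_B}\Gamma. \tag{2}
$$

## 3 Wavelet analysis and non-linear regression

### 3.1 Wavelet spectrum

Let $\psi$ be a non-zero finite real measure with total mass zero, supported in $[0,\ell]$ for some integer $\ell$. We assume that, for some $\kappa$,
$$
|\hat\psi(2\xi)|\le\kappa|\hat\psi(\xi)|,\qquad\xi\in\mathbb R. \tag{3}
$$
Finite differences of any order satisfy (3). So do the Daubechies wavelets used in [9], since their high-pass filter has modulus comparable to a power of $|\sin(\xi/2)|$. We call $\psi$ *discrete* if it is supported on the integers. In that case the statistics below are functions of the sample.

For $j\ge0$ and $N_j=\lfloor N/2^j\rfloor-\ell$, put
$$
D(j,k)=2^{j/2}\!\int Y(2^j(t+k))\,\psi(dt),\qquad S(2^j)=\frac1{N_j}\sum_{k=1}^{N_j}D(j,k)D(j,k)^*.
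$$
By (1) and (2), the wavelet spectrum $E(2^j,\Theta)=\mathbb E\,S(2^j)$ satisfies
$$
\frac{E(2^j,\Theta)}{c_\psi4^j}=\int e^{\varepsilon(t+j\log2)L_B}\Gamma\ \mu(dt). \tag{4}
$$
Here $c_\psi$ is the mass of $|\hat\psi(\xi)|^2d\xi/(2\pi\xi^2)$, and $\mu$ is the normalized image of this measure under $\xi\mapsto-\log|\xi|$. Since $|\hat\psi(\xi)|\le C\min(|\xi|,1)$, we have $\int e^{3|t|/4}\mu(dt)<\infty$. Taking first differences and $j=0$ in (4) gives the covariance of $Y(1)$, with $c_\psi=1$.

### 3.2 Identification as a minimization problem

Fix octaves $j_1\ge0$ and $j_2\ge j_1+2$. The criterion of [9] is
$$
C_N(\Theta)=\sum_{j=j_1}^{j_2}\ \sum_{1\le k\le l\le P}\big(\log_2|S_{kl}(2^j)|-\log_2|E_{kl}(2^j,\Theta)|\big)^2.
$$
It is unchanged when channels of the fitted model are multiplied by $-1$. As in [9], this ambiguity requires a convention. We choose the channel signs of a fit so that the first rows of its wavelet spectrum and of $S$ have the same signs at octave $j_1$.

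## 4 A family of OfBm indexed by Boolean formulas

Fix integers $n\ge3$ and $a\ge25$, and an accuracy $\alpha\in(0,1/10]$. Set
$$\varepsilon=P^{-a},\qquad\eta=P^{-4}.$$
Constants $c,C$ may depend on $n,a,\alpha,\psi,j_1,j_2$. They never depend on $P$ or on the formula, and $o(1)$ refers to $P\to\infty$ with the same uniformity.

Let $\varphi$ be a 3-CNF formula, that is, a conjunction of clauses with at most three literals each. We assume that its number $m$ of variables is even.

### 4.1 Variables

Call a real $n\times n$ matrix $T$ *admissible* if $T+T^*=-2e_1e_1^*$. Whatever the norm of such a matrix,
$$
\|(\lambda-T)^{-1}\|\le1/\Re\lambda\qquad(\Re\lambda>0). \tag{5}
$$
Its *response* to a vector $p$ is $p^*(I-T)^{-1}p$.

Truth values are stored in admissible matrices of Schwarz's tridiagonal form [14],
$$
T=-e_1e_1^*+\sum_{k=1}^{n-1}b_k(e_{k+1}e_k^*-e_ke_{k+1}^*). \tag{6}
$$
There are positive rationals $b_k$ for which (6) has simple real eigenvalues. Indeed, (6) is invertible when all $b_k>0$: the equation $Tv=0$ gives $v_1^2=-v^*Tv=0$, and then $v=0$ row by row. Bordering it by a zero row and column therefore keeps a simple real spectrum simple and real. A sufficiently small new coefficient does too, and the claim follows by induction.

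The response of (6) to $e_1$ is the continued fraction
$$1\big/\big(2+b_1^2/(1+b_2^2/(\cdots/(1+b_{n-1}^2)))\big).$$
It is positive and strictly monotone in $|b_{n-1}|$.

Fix $b_1,\dots,b_{n-2}$, and give $b_{n-1}$ two distinct positive rational values $b^{(0)},b^{(1)}$. This defines matrices $T^{(0)},T^{(1)}$ with responses $z^{(0)}\ne z^{(1)}$ to $e_1$. We take the two values so close that both matrices have simple real eigenvalues and $|z^{(1)}-z^{(0)}|\le z^{(0)}/2$. For admissible $T_1,\dots,T_m$, define
$$
y_i=\frac{e_1^*(I-T_i)^{-1}e_1-z^{(0)}}{z^{(1)}-z^{(0)}}.
$$
Thus $y_i=x_i$ when $T_i=T^{(x_i)}$.

For $n=3$ we also use the response of (6) to $e_1+e_3$. As a function of $b=b_2$, it equals
$$\zeta(b)=\frac{3+(b+b_1)^2}{2+2b^2+b_1^2}.$$
We have $\zeta(b)>\zeta(-b)$ for $b>0$. Taking $b^{(0)},b^{(1)}$ close enough, we may therefore fix a rational $\theta$ with
$$
\zeta(-b^{(x)})<\theta<\zeta(b^{(x)}),\qquad x=0,1. \tag{7}
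$$

### 4.2 Tests

A *test* is an inequality $|f(z_1,\dots,z_m)|\ge r$. Here $r>0$, the $z_i$ are the responses of the $T_i$ to one vector $p$ with $|p|^2\le2$, and $f$ is an affine function of at most three of them with $f(0)\ne0$.

An affine inequality $g\ge0$ in at most three responses is also a test. Since $|z_i|\le2$ by (5), we may take $f=g+r$, where $r=1+\max_{|z_i|\le2}|g|$.

Let $\tau\le10^{-3}$ be a small positive rational, chosen in terms of $\alpha$ in Appendix B. We use the following tests, in this order.

* **(T1)** $|y_i-\frac12|\ge\frac12-\tau$, for every $i$.
* **(T2)** $y_i+\tau\ge0$ and $1+\tau-y_i\ge0$, for every $i$.
* **(T3)** For every clause, the values of its literals ($y_i$ or $1-y_i$) sum to at least $\frac12$.
* **(T4)** Only when $n=3$: for every $i$, the response of $T_i$ to $e_1+e_3$ is at least $\theta$.
* **(T5)** $|10+80y_1|\ge9$.

Tests (T1) and (T5) have $f(0)\ne0$, because $z_i=0$ corresponds to $|y_i|\ge2$. Up to renaming variables, the tests come from a fixed finite list. If $x$ satisfies $\varphi$, the matrices $T^{(x_i)}$ pass every test with a margin of at least $c$.

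### 4.3 The Hurst matrix

Index the tests by $\nu=1,\dots,q$, with data $(p_\nu,f_\nu,r_\nu)$, and write $f_\nu(z)=f_\nu(0)+\sum_if_{\nu i}z_i$. Each variable receives $n$ coordinates, with basis vectors $e_{i,1},\dots,e_{i,n}$. Each test receives two. The dimension $P=nm+2q$ is even and linear in the number of variables and clauses.

Let $V_\nu$ be the $2\times nm$ matrix whose $i$-th block is $|f_{\nu i}|^{1/2}u\,p_\nu^*$, where $u=(1,0)^*$ if $f_{\nu i}<0$ and $u=(0,1)^*$ otherwise. Stack these matrices into $V$. Then $\|V_\nu\|\le C$ and $\|V\|\le C\sqrt P$. Put
$$
s_i=iP^{-2},\qquad\lambda_\nu=1+\nu P^{-2},\qquad Q^0_\nu=\begin{pmatrix}f_\nu(0)&r_\nu/2\\-r_\nu/2&0\end{pmatrix},
$$
and, with $\mathbf T=\operatorname{diag}(T_i+s_iI)$,
$$
B(T_1,\dots,T_m)=\begin{pmatrix}\mathbf T&-\eta V^*\\ \eta V&\operatorname{diag}(\lambda_\nu I+\eta^2Q_\nu^0)\end{pmatrix}. \tag{8}
$$
The symmetric part $\Lambda$ of (8) is diagonal and does not depend on the $T_i$. Its entries are $s_i-1$, $s_i$ (repeated $n-1$ times), $\lambda_\nu+\eta^2f_\nu(0)$ and $\lambda_\nu$. For large $P$ there are no other repetitions, and distinct entries differ by at least $c\eta^2$.

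Fix an integer $K\ge\max(2,\kappa^2)$. From now on,
$$\Gamma=I+K\mathbf 1\mathbf 1^*,\qquad M=\Gamma^{1/2},$$
where $\mathbf 1$ is the all-ones vector. For $x\in\{0,1\}^m$, let
$$
B_x=B(T^{(x_1)},\dots,T^{(x_m)}),\qquad\Theta(\varphi,x)=\big(\tfrac12I+\varepsilon MB_xM^{-1},\ \Gamma\big).
$$
Since $\|B_x\|\le C$, this defines an OfBm for every $x$ when $P$ is large, possibly with complex Hurst eigenvalues. The *whitened* process $M^{-1}Y$ has parameter $(\frac12I+\varepsilon B_x,I)$.

The family $\mathcal F_P=\mathcal F_P(n,a,\alpha)$ consists of the parameters $\Theta(\varphi,x)$ of dimension $P$ for which $x$ is the unique satisfying assignment of $\varphi$.

**Proposition 4.1.** *For large even $P$, $\mathcal F_P$ is a non-empty subset of $\mathcal Q$. For each of its elements:*

*(a) the Hurst eigenvalues lie within $C\varepsilon$ of $1/2$ and are at least $c\varepsilon P^{-8}$ apart;*

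*(b) the correlation matrix of the sources has condition number at most $C$;*

*(c) up to factors $1+o(1)$,*
$$
\Big(\rho,\frac d{\varepsilon\eta^2}\Big)=\begin{cases}(9/10,\ \sqrt{19})&\text{if }x_1=0,\\(1/10,\ \sqrt{8019})&\text{if }x_1=1.\end{cases}
$$

## 5 Sample size versus computational cost

### 5.1 Estimation of the dominant pair

Algorithms are randomized. They receive the sample rounded to a number of bits of their choice, which counts towards their running time. The randomized exponential time hypothesis (rETH) asserts that, for some $s>0$, no bounded-error algorithm decides 3-SAT on $m$ variables in time $O(2^{sm})$.

An estimator of $\rho$ *succeeds* on a class if its error is at most $1/3$ with probability at least $3/5$, under every parameter of the class. An estimator of $d$ *succeeds* if it is within a factor $4$ of $d$ in the same sense.

**Theorem 5.1.** *Fix $n\ge3$, $a\ge25$ and $\alpha\in(0,1/10]$. Let $P$ range over the sufficiently large even integers, with $\varepsilon=P^{-a}$.*

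*(i) If $N\le\varepsilon^{-4}P^{-2}$, no function of the sample succeeds on $\mathcal F_P$, for either $\rho$ or $d$.*

*(ii) Let $N\ge\varepsilon^{-4}P^{40}$, and let $\Theta_0\in\mathcal F_P$ be the true parameter. With probability at least $1-C/P$, we have $C_N(\Theta_0)\le CP^3/N$, and every $\Theta'\in\mathcal Q$ with*
$$
C_N(\Theta')\le\varepsilon^4P^{-36} \tag{9}
$$
*satisfies*
$$|\rho(\Theta')-\rho(\Theta_0)|\le\alpha,\qquad|d(\Theta')/d(\Theta_0)-1|\le\alpha.$$
*This applies in particular to every minimizer of $C_N$ over a subset of $\mathcal Q$ containing $\Theta_0$.*

*(iii) Let $N=\varepsilon^{-2n}P^{-2}$. If a polynomial-time algorithm succeeds on $\mathcal F_P$ for all large even $P$, for either $\rho$ or $d$, then NP = RP. If an algorithm running in time $2^{o(P)}$ does so, then rETH is false.*

*(iv) If $N\ge\varepsilon^{-2n}P$, a polynomial-time algorithm succeeds on $\mathcal F_P$ for both $\rho$ and $d$.*

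Part (iii) also covers shorter samples, since data can be discarded. For discrete $\psi$, all four parts concern the same data.

The exponents in (ii) do not depend on $n$. This makes the gap larger than any polynomial.

**Corollary 5.2.** *Let $\psi$ be discrete. There are classes $\mathcal G_P\subset\mathcal Q$, for large even $P$, whose Hurst eigenvalues are at least $P^{-34}$ apart and which have the following properties.*

*(a) For $N=P^{140}$, with probability $1-o(1)$ uniformly over $\Theta_0\in\mathcal G_P$, every $\Theta'\in\mathcal Q$ with $C_N(\Theta')\le C_N(\Theta_0)$ estimates $\rho$ with error at most $\alpha$ and $d$ with relative error at most $\alpha$.*

*(b) Unless NP = RP, there is no integer $b$ for which a polynomial-time algorithm succeeds on these classes from $P^b$ samples. Under rETH, the same holds for time $2^{o(P)}$.*

Even a crude approximate minimization of $C_N$ is hard on data drawn from the model.

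**Corollary 5.3.** *Let $\psi$ be discrete and let $b,\gamma>0$. Take $a=25$, $n$ sufficiently large and $N=P^{50n-2}$. Unless NP = RP, no polynomial-time algorithm returns, with probability at least $2/3$ for every $\Theta_0\in\mathcal F_P$ and all large even $P$, the Hurst eigenvalues of some $\Theta'\in\mathcal Q$ with $C_N(\Theta')\le P^bN^{-\gamma}$.*

For comparison, the true parameter achieves $C_N=O(P^3/N)$ with probability tending to one.

### 5.2 Full identification

For $n=3$, the regression recovers the entire Hurst matrix. We measure the error relative to the size $\varepsilon$ of the whitened matrix $M^{-1}(H_0-\frac12I)M$:
$$\operatorname{err}(H')=\varepsilon^{-1}\|M^{-1}(H'-H_0)M\|.$$

**Theorem 5.4.** *Let $n=3$. In Theorem 5.1(ii), every $\Theta'\in\mathcal Q$ satisfying (9) also has $\operatorname{err}(H')\le\alpha$, with the sign convention of Section 3.2.*

*Moreover, there is an absolute constant $c_0>0$ with the following property. Unless NP = RP, no polynomial-time algorithm achieves $\operatorname{err}\le c_0$ from $N=\varepsilon^{-6}P^{-2}$ samples, with probability at least $3/5$ on all of $\mathcal F_P$, for all large even $P$. Under rETH, the same holds for time $2^{o(P)}$.*

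## 6 Conclusion

Assuming NP ≠ RP, the regression of [9] extracts information from the data that no polynomial-time estimator can extract. On the families $\mathcal F_P$, enough additional data removes the need for any search: the algorithm in Theorem 5.1(iv) thresholds one linear combination of wavelet covariances.

These are worst-case statements in growing dimension, and the polynomial exponents are large and not optimized. They say nothing about running times at $P=2$ or at typical parameters. A grid search over $O(P^2)$ bounded parameters, at inverse polynomial precision, visits $2^{O(P^2\log P)}$ points, whereas our lower bound excludes time $2^{o(P)}$. The exact exponent remains open.

## Appendix A: Proof of Proposition 4.1

For admissible $T_1,\dots,T_m$, put
$$Q_\nu=Q_\nu^0-V_\nu\operatorname{diag}\big((I-T_i)^{-1}\big)V_\nu^*.$$
The off-diagonal entries of $Q_\nu$ are $\pm r_\nu/2$, and the difference of its diagonal entries is $f_\nu=f_\nu(z)$. Its eigenvalues $w_\nu^\pm$ therefore satisfy
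$$
(w_\nu^+-w_\nu^-)^2=f_\nu^2-r_\nu^2. \tag{10}
$$
They are real exactly when test $\nu$ is passed.

If $|f_\nu|>r_\nu$, the left eigenvectors of $Q_\nu$ are $(1,t_\pm)$, where $t_+t_-=1$ and $t_++t_-=2f_\nu/r_\nu$. The cosine of the angle between them is
$$
2/|t_++t_-|=r_\nu/|f_\nu|. \tag{11}
$$
A standard Schur complement reduction transfers these facts to (8).

**Lemma A.1.** *Let the $T_i$ be admissible, of arbitrary norm, and let $B'=B(T_1,\dots,T_m)+O(\eta^2/P)$. There is a constant $w_0$ such that the following hold for large $P$.*

*(a) Counted with multiplicity, $B'$ has exactly two eigenvalues in each disc $|\lambda-\lambda_\nu|\le w_0\eta^2$. They equal $\lambda_\nu+\eta^2(w_\nu^\pm+o(1))$.*

*(b) $B'$ has no real eigenvalue above $\lambda_q+w_0\eta^2$.*

*(c) A unit left eigenvector for an eigenvalue in (a) has norm $O(P^{-2})$ outside the two coordinates of test $\nu$. If $|f_\nu|\ge r_\nu+c$, its restriction to those coordinates is within $o(1)$ of a corresponding left eigenvector of $Q_\nu$.*

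*Proof.* Fix $\nu$. Consider $\lambda$ with $\Re\lambda\ge1$ and $|\lambda-\lambda_{\nu'}|\ge P^{-2}/2$ for all $\nu'\ne\nu$. Delete the two coordinates of test $\nu$ from $B'$. The remaining matrix has the form
$$\mathbf T\oplus\bigoplus_{\nu'\ne\nu}\lambda_{\nu'}I+\Delta,\qquad\|\Delta\|\le C\eta\sqrt P=CP^{-7/2}.$$
Let $R$ and $R_0$ be its resolvents at $\lambda$ with and without $\Delta$. By (5), $\|(\lambda-\mathbf T)^{-1}\|\le2$. Hence $\|R_0\|\le2P^2$, and a Neumann series gives $\|R\|\le4P^2$.

Pad $V_\nu$ with zeros. It is supported on the coordinates of $\mathbf T$, so $\|V_\nu R_0\|\le C$. Therefore
$$\|V_\nu(R-R_0)\|=\|V_\nu R_0\Delta R\|\le CP^{-3/2}.$$
The $O(\eta^2/P)$ errors in the off-diagonal blocks contribute at most $C\eta\cdot P^2\cdot\eta^2/P=C\eta^2P^{-3}$ to the Schur complement of $\lambda-B'$ on the coordinates of test $\nu$. That complement thus equals
$$
(\lambda-\lambda_\nu)I-\eta^2\big[Q_\nu^0-V_\nu(\lambda-\mathbf T)^{-1}V_\nu^*+O(1/P)\big]. \tag{12}
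$$
The bracket and $Q_\nu$ have bounded norm. Choose $w_0$ to exceed this bound by $1$. Taking $\nu=q$ proves (b).

Now let $\lambda=\lambda_\nu+\eta^2w$ with $|w|\le w_0$. Then $|\lambda-s_i-1|\le C/P$. By (5) and the resolvent identity, (12) equals $\eta^2(w-Q_\nu+O(1/P))$. Its determinant is analytic in $w$ and equals
$$\eta^4\big[(w-w_\nu^+)(w-w_\nu^-)+O(1/P)\big].$$
The product dominates the error at distance at least $P^{-1/3}$ from both $w_\nu^\pm$. Rouché's theorem gives (a).

For (c), write the left eigenvector as $(v,v')$, where $v$ carries the coordinates of test $\nu$. The eigenvector equations give $|v'|\le C\eta\|R\||v|\le CP^{-2}$ and $v(w-Q_\nu+O(1/P))=0$. The last claim follows because $Q_\nu$ is bounded and, by (10), has separated eigenvalues. $\square$

**Proof of Proposition 4.1.** Take $m=2$ and the formula $x_1\wedge\neg x_2\wedge\dots\wedge\neg x_2$. Varying the number of repeated clauses gives an element of $\mathcal F_P$ for every large even $P$.

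Let $x$ satisfy $\varphi$. All tests are passed with a margin. By (10) and Lemma A.1, each test contributes two simple eigenvalues of $B_x$ that are at least $c\eta^2$ apart. Each is alone in a disc centered on the real axis, and is therefore real.

Next, $B_x$ is an $O(P^{-7/2})$ perturbation of $\mathbf T\oplus\bigoplus_\nu\lambda_\nu I$. The latter is diagonalized by a block diagonal matrix of bounded condition number. Its $nm$ eigenvalues coming from $\mathbf T$ are simple, are at most $1/P$, and lie at distance at least $P^{-2}$ from all its other eigenvalues.

By the Bauer–Fike theorem and continuity, each of these eigenvalues moves by $O(P^{-7/2})$ and stays simple and real. Integrating the resolvent on a circle of radius $P^{-2}/2$ shows that its spectral projection moves by $O(P^{-3/2})$. We have now found all $P$ eigenvalues, which proves membership in $\mathcal Q$ and (a).

Let $U$ have the unit left eigenvectors of $B_x$ as its rows, ordered by blocks. By the preceding paragraph and Lemma A.1(c), each row is within $O(P^{-3/2})$ of the corresponding row of a block diagonal matrix with bounded norm and bounded inverse. Hence $\|U\|+\|U^{-1}\|\le C$. The sources are $UM^{-1}Y$, and $M^{-1}Y(1)$ has covariance $I+O(\varepsilon)$ by (4). This proves (b).

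The two largest eigenvalues come from (T5), where $r_q=9$ and $f_q=10+80x_1$. Thus (10) and (11) give (c). $\square$

## Appendix B: Proof of Theorem 5.1(ii)

Let $\Theta_0=\Theta(\varphi,x)$ and $B=B_x$. Put $\delta=\varepsilon^2P^{-18}$.

**Step 1: sampling error.** Fix $j$ and vectors $u,v$ with $u^*\Gamma u,\ v^*\Gamma v\le C$. By (2), the stationary sequence $u^*D(j,\cdot)$ has a spectral density on $[-\pi,\pi]$ bounded by
$$
C\sum_{l\in\mathbb Z}\min(1,|\xi+2\pi l|^{-2})\,e^{C\varepsilon|\log|\xi+2\pi l||}\le C|\xi|^{-1/4}.
$$
The same bound holds for $v$ and for the cross-spectral density. It is square integrable, so the formulas of Isserlis and Parseval give
$$
\operatorname{Var}(u^*S(2^j)v)\le C/N. \tag{13}
$$
By Markov's inequality, with probability at least $1-C/P$,
$$
\sum_j\|S(2^j)-E(2^j,\Theta_0)\|_F^2\le P^3/N\le\delta^2/P.
$$
We work on this event from now on. By (4), each entry of $E(2^j,\Theta_0)/(c_\psi4^j)$ is within $O(\varepsilon)$ of the corresponding entry of $\Gamma$, which is $K$ or $K+1$. Hence $C_N(\Theta_0)\le CP^3/N\le\delta^2$.

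**Step 2: signs.** Let $\Theta'\in\mathcal Q$ satisfy (9), and write $E'_j=E(2^j,\Theta')/(c_\psi4^j)$. The matrix of absolute values of the entries of $E'_j$ is within $C\delta$ of $E(2^j,\Theta_0)/(c_\psi4^j)$ in Frobenius norm.

In any principal $3\times3$ submatrix of $E'_j$, the product of the three entries above the diagonal is positive. Otherwise, some vector with three entries $\pm1$ would give the quadratic form the value $3(1+K)-6K+o(1)<0$. With our sign convention, all entries of $E'_{j_1}$ are therefore positive.

By (3), $E'_{j+1}\preceq(\kappa^2/2)E'_j$. Suppose that the entry $(k,l)$ is positive at octave $j$ and negative at octave $j+1$. Evaluating both forms at $e_k-e_l$ gives $2+4K\le\kappa^2+o(1)$, which is false. So all entries are positive at every octave $j_1\le j\le j_2$.

Whiten both models by $M^{-1}$, which has norm at most $1$. Write the whitened fit as $(\frac12I+\varepsilon B',\Gamma')$, and let $\bar E_j,\bar E'_j$ be the two whitened, normalized spectra. We have shown that
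$$
\bar E'_j=\bar E_j+O(\delta)=I+O(\varepsilon). \tag{14}
$$

**Step 3: a bound on $B'$.** The matrix $G=2^{\varepsilon B'}$ satisfies $\bar E'_{j+1}=G\bar E'_jG^*$. By (14), $GG^*=I+O(\varepsilon)$. The eigenvalues of $G$ are positive and lie between its extreme singular values, so they equal $1+O(\varepsilon)$.

In a suitable orthonormal basis, $G=I+U$ with $U$ real and upper triangular. Then
$$\|U\|_F^2=\operatorname{tr}GG^*-2\operatorname{tr}G+P\le CP\varepsilon\le1.$$
Since $U$ is triangular and $U+U^*=GG^*-I-UU^*$,
$$\sqrt2\,\|U\|_F\le\|U+U^*\|_F\le C\varepsilon\sqrt P+\|U\|_F.$$
Thus $\|U\|_F\le C\varepsilon\sqrt P$. The spectrum of $B'$ is real, so $\varepsilon(\log2)B'$ is the principal logarithm of $G$. It follows that $\|B'\|\le C\sqrt P$.

The operator applied to $\Gamma'$ in (4) is therefore within $O(\varepsilon\sqrt P)$ of the identity. Consequently $\Gamma'$ and the whitened fitted covariance of $Y(1)$ both equal $I+O(\varepsilon\sqrt P)$.

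**Step 4: the fit has the form (8).** Expand (4) to second order for both models. The remainders are $O(\varepsilon^3P^{3/2})=O(\delta)$. Hence
$$
\sum_{k=0}^2\frac{\varepsilon^km_k(j)}{k!}\big(L_{B'}^k\Gamma'-L_B^kI\big)=O(\delta),\qquad m_k(j)=\int(t+j\log2)^k\mu(dt).
$$
Each $m_k$ is a polynomial of exact degree $k$. Three octaves thus give a fixed invertible linear system, and
$$L_{B'}^k\Gamma'-L_B^kI=O(\delta\varepsilon^{-k}),\qquad k=0,1,2.$$
The case $k=0$ and the bound $\|B'\|\le C\sqrt P\le\varepsilon^{-1}$ allow us to replace $\Gamma'$ by $I$ in the other two cases.

Split $B=\Lambda+A$ and $B'=\Lambda'+A'$ into symmetric and antisymmetric parts. We have $L_BI=2\Lambda$ and $L_B^2I=4\Lambda^2+2[A,\Lambda]$. Therefore
$$
\Lambda'-\Lambda=O(\varepsilon P^{-18}),\qquad[A'-A,\Lambda]=O(P^{-18}).
$$
Write $A'-A=Z_0+Z_1$, where $Z_0$ keeps the entries $(k,l)$ with $\Lambda_{kk}=\Lambda_{ll}$. Distinct entries of $\Lambda$ differ by at least $c\eta^2$, so
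$$\|Z_1\|_F\le C\sqrt P\,P^{-18}\eta^{-2}=CP^{-19/2}=O(\eta^2/P).$$
The matrix $Z_0$ is antisymmetric and acts only within the spaces $\operatorname{span}(e_{i,2},\dots,e_{i,n})$. Adding it to $B$ keeps every variable block admissible. Thus there are admissible $T'_i$ with
$$
B'=B(T'_1,\dots,T'_m)+O(\eta^2/P). \tag{15}
$$

**Step 5: the fit solves the formula.** All eigenvalues of $B'$ are real. By (15), Lemma A.1(a) and (10), the matrices $T'_i$ satisfy $|f_\nu|\ge r_\nu-o(1)$ for every test.

By (T1) and (T2), each $y_i$ is within $2\tau$ of some $x'_i\in\{0,1\}$. A clause violated by $x'$ would have literal sum at most $6\tau$, contradicting (T3). So $x'$ satisfies $\varphi$, and uniqueness gives $x'=x$.

In particular, $|f_q-(10+80x_1)|\le160\tau$, and $f_q\ge9.84$. By Lemma A.1, the two largest eigenvalues of $B'$ are simple and come from (T5). Using (10), (11) and the last sentence of Step 3, we obtain
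$$
\rho(\Theta')=9/f_q+o(1),\qquad d(\Theta')=\varepsilon\eta^2\Big(\sqrt{f_q^2-81}+o(1)\Big).
$$
Comparison with Proposition 4.1(c) proves (ii), provided that $\tau$ is small enough in terms of $\alpha$. $\square$

**Proof of the first assertion of Theorem 5.4.** For $n=3$, each $T'_i$ has the form (6), with the original $b_1$ and some real last coefficient $b'_i$. The response to $e_1$ is continuous and strictly monotone in $|b'_i|$, and $|y_i-x_i|\le2\tau$. For small $\tau$, $|b'_i|$ is therefore as close to $b^{(x_i)}$ as we wish.

Test (T4) and (7) then exclude $b'_i<0$. So $\tau$ can be chosen such that $|b'_i-b^{(x_i)}|\le\alpha/2$ for all $i$. By (15), $\operatorname{err}(H')=\|B'-B\|\le\alpha$. $\square$

## Appendix C: Proofs of the lower bounds

Certain antisymmetric perturbations of the exponent leave the law of an OfBm unchanged [8]. The next lemma is a finite-order version of that phenomenon.

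**Lemma C.1.** *For fixed $\varphi$ and $0\le k\le n-1$, the matrix $L_{B_x}^kI$ does not depend on $x\in\{0,1\}^m$.*

*Proof.* Let $F_k=L_{B_x}^kI$, which is symmetric. We claim that
$$F_ke_{i,l}=(2s_i)^ke_{i,l}\qquad(0\le k\le n-2,\ \ k<l\le n).$$
This holds for $F_0=I$ and $F_1=2\Lambda$, which settles the case $n=3$.

If $n\ge4$, the matrix $V$ involves only the coordinates $e_{i,1}$. Suppose that the claim holds for $k$, and let $l>k+1$. Then $B_x^*e_{i,l}$ is a combination of vectors $e_{i,l'}$ with $l'>k$. Hence
$$F_{k+1}e_{i,l}=B_xF_ke_{i,l}+F_kB_x^*e_{i,l}=(2s_i)^k(B_x+B_x^*)e_{i,l}=(2s_i)^{k+1}e_{i,l}.$$
This proves the claim.

The difference $B_{x'}-B_x$ is antisymmetric and acts only within the planes $\operatorname{span}(e_{i,n-1},e_{i,n})$. By the claim, it commutes with $F_k$ for $k\le n-2$. So $L_{B_{x'}}F_k=F_{k+1}$ for these $k$, and the lemma follows by induction. $\square$

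**Lemma C.2.** *Fix $r$, and suppose that $N\le P^C$. Let $\|B\|,\|\tilde B\|\le C$, with $L_B^kI=L_{\tilde B}^kI$ for $k<r$. Then the laws of the sample under $(\frac12I+\varepsilon B,I)$ and $(\frac12I+\varepsilon\tilde B,I)$ are within $C\sqrt{NP}\,\varepsilon^r$ in total variation.*

*Proof.* The sample is in bijection with its $N$ increments. With $F(u)=e^{uL_B}I$, their spectral density with respect to $d\xi/2\pi$ on $[-\pi,\pi]$ is
$$g(\xi)=\sum_{l\in\mathbb Z}\frac{|e^{i\xi}-1|^2}{(\xi+2\pi l)^2}\,F(-\varepsilon\log|\xi+2\pi l|).$$
Define $\tilde F$ and $\tilde g$ likewise. By assumption, $\|F(u)-\tilde F(u)\|\le C|u|^re^{C|u|}$. Hence $\|g(\xi)-\tilde g(\xi)\|\le C\varepsilon^r|\xi|^{-1/4}$.

Let $\mathbf C,\tilde{\mathbf C}$ be the $NP\times NP$ covariance matrices of the increments. By Parseval's formula,
$$\|\mathbf C-\tilde{\mathbf C}\|_F^2\le\frac N{2\pi}\int_{-\pi}^{\pi}\|g-\tilde g\|_F^2\,d\xi\le CNP\varepsilon^{2r}.$$

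Since $F(u)\succeq e^{-C|u|}I$, the term $l=0$ gives $g(\xi)\succeq cN^{-C\varepsilon}I\succeq c'I$ for $1/N\le|\xi|\le\pi$. For a unit vector $(v_1,\dots,v_N)\in\mathbb R^{NP}$, we have $|\sum_kv_ke^{ik\xi}|^2\le N$. At most $1/\pi$ of its Fourier mass therefore lies in $|\xi|<1/N$. Thus $\mathbf C\succeq cI$, and likewise $\tilde{\mathbf C}\succeq cI$.

The Kullback–Leibler divergence between the two Gaussian laws is consequently at most $C\|\mathbf C-\tilde{\mathbf C}\|_F^2$. Pinsker's inequality concludes the proof. $\square$

By Proposition 4.1(c), thresholding a successful estimator recovers $x_1$ with probability at least $3/5$. For $\rho$ this uses $9/10-1/10>2/3$, and for $d$ it uses $\sqrt{8019/19}>16$.

**Proof of Theorem 5.1(i).** Take the two-variable formula from Appendix A, and the formula obtained by exchanging its variables. Their solutions have different first bits. Their tests have the same constant terms $f_\nu(0)$, so their matrices (8) have the same symmetric part.

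After whitening, Lemma C.2 applies with $r=2$. The total variation distance is $O(P^{-1/2})$. No decision rule can then be correct with probability $3/5$ under both laws. $\square$

**Proof of Theorem 5.1(iii).** We use three published results.

* If a randomized polynomial-time algorithm finds the solution of every uniquely satisfiable 3-CNF formula with probability at least $1/2$, then NP = RP. This is [15], combined with the usual solution-preserving reduction to 3-CNF.
* If 3-SAT on formulas with at most one solution has randomized algorithms running in time $O(2^{sm})$ for every $s>0$, then so does 3-SAT [5].
* For every $s>0$, a 3-CNF formula can be written, in time $2^{sm}\operatorname{poly}(m)$, as a disjunction of at most $2^{sm}$ 3-CNF formulas on the same variables, each with $O_s(m)$ clauses [10].

Let $\varphi$ have a unique solution $x$. By adding variables fixed by unit clauses, we may assume that $m$ is even and large. By Lemmas C.1 and C.2, the samples under $\Theta(\varphi,x)$ and $\Theta(\varphi,0)$ are within
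$$C\sqrt{NP}\,\varepsilon^n=CP^{-1/2}$$
in total variation.

The second law depends only on $\varphi$, and it can be simulated. Its covariance matrix has polynomial size. By the proof of Lemma C.2, its smallest eigenvalue is at least an inverse polynomial. Its entries (1) can be computed to any inverse polynomial accuracy in polynomial time, by truncating the integral near $0$ and $\infty$ and using Riemann sums.

An approximate Cholesky factorization therefore gives a rational matrix $\mathbf A$ such that $\mathcal N(0,\mathbf A\mathbf A^*)$ is within $o(1)$ of this law in total variation. Its rounding to $\beta$ bits can be sampled, with total variation error $o(1)$, in time polynomial in $P$ and $\beta$.

Run the assumed algorithm on the simulated sample. It yields $x_1$ with probability at least $3/5-o(1)$. A majority vote over $O(\log P)$ independent runs reduces the error probability to $1/(4m)$. Repeat this with each variable placed first, and check the resulting assignment against $\varphi$. This procedure finds $x$ with probability at least $3/4$, and it never accepts an unsatisfiable formula. A polynomial running time thus gives NP = RP.

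Suppose instead that the running time is $2^{o(P)}$. Given a formula with at most one solution, apply the third result above. Each resulting formula has at most one solution and gives $P=O_s(m)$. Running our procedure on all of them takes time $2^{sm+o(m)}$. Since $s$ is arbitrary, the second result contradicts rETH. $\square$

**Proof of the second assertion of Theorem 5.4.** Let $c_0=|b^{(1)}-b^{(0)}|/3$, which was fixed independently of $a$, $\alpha$ and $\psi$. If $\operatorname{err}(\hat H)\le c_0$, then $\varepsilon^{-1}e_{1,3}^*M^{-1}\hat HMe_{1,2}$ is within $c_0$ of $b^{(x_1)}$. This determines $x_1$, and the preceding reduction applies. $\square$

**Proof of Corollary 5.2.** Take $a=25$. For each $n$, choose $P_0(n)\ge n$ so that, for even $P\ge P_0(n)$, Theorem 5.1(ii) holds with probability at least $1-P^{-1/2}$ and the eigenvalue gaps are at least $P^{-34}$. Let $\mathcal G_P$ be the union of the families $\mathcal F_P(n,25,\alpha)$ with $P_0(n)\le P$.

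Part (a) follows from Theorem 5.1(ii), since $\varepsilon^{-4}P^{40}=P^{140}$. Part (b) follows from Theorem 5.1(iii), applied with any $n\ge3$ such that $50n-2\ge b$. $\square$

**Proof of Corollary 5.3.** Choose $n\ge3$ with $b-\gamma(50n-2)\le-136$. Then $C_N(\Theta')\le P^bN^{-\gamma}$ implies (9), and $N\ge P^{140}$. By Theorem 5.1(ii), the algorithm would estimate $d$ with relative error at most $\alpha$, with probability at least $2/3-o(1)$. Theorem 5.1(iii) then gives NP = RP. $\square$

## Appendix D: Proof of Theorem 5.1(iv)

For a matrix $T$ of the form (6), let $v(u)=e^{uT}e_1$. Then
$$\frac d{du}\,e^{uL_T}I=-2v(u)v(u)^*.$$
We have $v_1(u)=1+O(u)$ and $v_n(u)=b_1\cdots b_{n-1}u^{n-1}/(n-1)!+O(u^n)$. Hence $e_n^*(L_T^nI)e_1=-2b_1\cdots b_{n-1}$.

Since $B_x=\bigoplus_iT^{(x_i)}\oplus I+O(1/P)$, it follows that
$$
e_{1,n}^*(L_{B_x}^nI)e_{1,1}=-2b_1\cdots b_{n-2}\,b^{(x_1)}+O(1/P). \tag{16}
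$$
Compute $S(2^j)$ from the sample using first differences, and form
$$
\hat\beta=(\varepsilon\log2)^{-n}\sum_{j=0}^n(-1)^{n-j}\binom nj4^{-j}\,e_{1,n}^*M^{-1}S(2^j)M^{-1}e_{1,1}.
$$
By (4) and Taylor's formula, the mean of $\hat\beta$ equals (16) up to $O(\varepsilon)$. By (13), its variance is at most $C\varepsilon^{-2n}/N\le C/P$.

The two possible main terms in (16) are distinct constants. Thresholding $\hat\beta$ therefore recovers $x_1$ with probability $1-O(1/P)$, in polynomial time. The algorithm then returns the values given in Proposition 4.1(c). $\square$
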